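# Learning Non-Monotonic Logic Programs with Queries: Exceptions Ordered by Specificity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-order programs made of non-recursive rules for a predicate and for its explicit negation, with priorities read under the sceptical admissibility semantics. Suppose that rules for the predicate take priority only over rules that are at least as general. We prove that the predicate is then exactly learnable in polynomial time from membership and equivalence queries. The depth of the exceptions, their branching and the number of variables in a rule are all unbounded.

The result holds relative to a function-free definite background theory, provided that arities and the number of variables per background clause are bounded. Without background rules it holds for any arity and with function symbols. The learner is incremental and performs no subsumption tests. It outputs a prioritized program, which need not itself be ordered by specificity. If priorities are arbitrary, or if exceptions are read locally, the problem is at least as hard as learning DNF formulae.

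## 1 Introduction

Much of what we know is stated as a general rule, followed by exceptions, followed by exceptions to these. Conflicts between such rules are commonly settled in favour of the more specific one [16]. For rules without exceptions, it is known that a teacher who answers questions makes efficient learning possible, even in first-order logic [6, 17]. This paper asks whether that remains true when exceptions may be nested and may branch without limit.

Our starting point is the framework of Dimopoulos and Kakas [8]. A hypothesis there has rules for a concept, rules for its explicit negation, and priorities between them. They prove identification in the limit for a *single hierarchy*, which has one rule at each level, under a consistency condition on the examples. They give no polynomial bound. They leave open the treatment of concepts that need several hierarchies, the choice between using a negative example to specialise a rule and treating it as an exception, and the design of an incremental learner.

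We give an incremental algorithm, using membership queries, that learns every non-recursive program of this kind whose priorities follow specificity. This includes all forests of rules and exceptions. It also includes multiple inheritance, where one rule is an exception to several unrelated rules. Suppose that the target has $s$ rules with at most $v$ variables each. Without background rules the algorithm makes at most $4s^3v$ mistakes on any sequence of examples, and it spends polynomial time on each example. With a function-free definite background, the bounds remain polynomial when arities and the number of variables per background clause are bounded.

The difficulty is that a label does not reveal the level that produced it. If we generalize a flying superpenguin for as long as it still flies, we may arrive at an ordinary bird and learn nothing new. Our algorithm prevents this by also examining the least general generalizations of the example with the negative rules found so far. Those that are negative must stay negative. Specificity guarantees that this requirement never blocks a correct generalization. The same test supplies the priorities: a learned positive rule overrides a learned negative rule exactly when their least general generalization is classified as negative.

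The single hierarchy algorithm of [8] is close to the earlier algorithm of Helmbold, Sloan and Warmuth [10] for nested differences of intersection-closed classes. The methods of [14, 18] allow many rules per level, but they need a rule language small enough to be searched. The systems of [20, 21] learn first-order exceptions through abnormality predicates, without a polynomial learnability guarantee.

Learning exceptions with queries has been studied mainly in the propositional case. Takimoto, Sakai and Maruoka [22] and Bshouty [5] learn nested differences of monotone DNF formulae in polynomial time when the depth is constant. Guijarro, Lavín and Raghavan [9] learn subclasses of decision lists of monotone terms. These works allow priorities unrelated to specificity, so their classes are not contained in ours. We know of no published polynomial bound for our class, even in the propositional case.

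Our method builds on the query algorithms for classical programs [1, 2, 6, 13, 17]. From them we take the use of Plotkin's least general generalization [15] followed by minimization, and the counting of refinements by means of surjective homomorphisms. What is new is the property preserved during minimization, the way priorities are assigned, and the proof that together these remove the dependence on depth.

Section 2 describes the programs and their semantics. Section 3 presents the algorithm and section 4 proves its properties. Section 5 discusses why the assumptions are needed.

## 2 Non-monotonic reasoning with priorities

Fix a target predicate $c$ of arity $k\ge 1$, and $m$ background predicates of arity at most $a$. An example is a ground atom for $c$ together with the facts that describe its situation.

**Definition 1.** *(Instances and domains)*
An *instance* consists of a finite set of elements, a set of background facts about them, and a distinguished $k$-tuple of elements. We write $|x|$ for the number of elements of $x$.

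A *homomorphism* from $x$ to $y$ maps elements to elements, preserving facts and the distinguished tuple. We write $x\le y$ if one exists.

The elements of the *product* $x\times y$ are pairs. A fact holds in the product iff both its projections hold, and the distinguished tuples are paired.

A *deletion* removes one non-distinguished element together with the facts that mention it. A *domain* is a class of instances closed under isomorphism, products and deletions. In a *free* domain, removing a single fact also counts as a deletion. A *sub-instance* is the result of a sequence of deletions. □

The product is the least general generalization of two instances. The class of all instances is a free domain. If $B$ is a function-free definite program, possibly recursive, then the instances closed under $B$ form a domain $\mathcal K_B$, because Horn clauses are preserved by products and induced substructures. Constants, if present, are treated as further distinguished elements.

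Propositional logic is the case of unary predicates and one-element instances. There $\le$ is inclusion and the product is intersection.

**Definition 2.** *(Prioritized program)*
A *prioritized program* $H$ is a finite list of *positive* and *negative* rules

$$c(X_1,\ldots,X_k)\leftarrow A_1,\ldots,A_l \qquad\qquad \neg c(X_1,\ldots,X_k)\leftarrow A_1,\ldots,A_l$$

together with an irreflexive and antisymmetric relation $<$ on them. The $A_i$ are background atoms whose arguments are variables. Two rules in the list may have the same text.

A rule *applies* to an instance $x$ if some assignment sends its head variables to the distinguished tuple and its body into the facts of $x$. A set of rules applies if all its members do. We write $N(x)$ for the set of negative rules that apply to $x$. □

We will often use two immediate properties.

- If a rule applies to $x$ and $x\le y$, then it applies to $y$.
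- A rule applies to $x\times y$ iff it applies to both $x$ and $y$.

The semantics is that of Definitions 3–5 of [8], which come from [11]. For an instance with distinguished tuple $\bar e$, take its facts and the ground rules with head $c(\bar e)$ or $\neg c(\bar e)$. Ground rules inherit their priorities. As in the examples of [8], the facts are not open to dispute, so they belong to every subset considered.

**Definition 3.** *(Admissibility)*
A subset $T'$ *attacks* a subset $T$ if they contain minimal derivations $D'$ and $D$ of complementary literals with the following property: if some rule of $D'$ is below a rule of $D$, then some rule of $D$ is below a rule of $D'$. A subset is *admissible* if it is consistent and attacks all its attackers.

We put $f_H(x)=1$, and call $x$ *positive*, if every maximal admissible subset derives $c(\bar e)$. Otherwise $f_H(x)=0$ and $x$ is *negative*. □

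Thus a negative instance is one where $c(\bar e)$ is either refuted or undefined. Say that a positive rule $p$ *wins* at $x$ if it applies to $x$ and $q<p$ for every $q\in N(x)$.

**Proposition 4.** *$f_H(x)=1$ iff some positive rule wins at $x$.*

*Proof.* Say that a rule *fires* in $T$ if $T$ contains a ground instance of it whose body is true. A minimal derivation consists of one ground rule and some facts. Hence $T'$ attacks $T$ iff some $r'$ fires in $T'$, some opposite rule $r$ fires in $T$, and $r'<r$ does not hold.

A consistent $T$ fires rules of one sign only. If it fires none, it is admissible. Otherwise it is admissible iff no applicable opposite rule is above all the rules it fires. Indeed, such a rule together with the facts would attack $T$ without being attacked. If there is no such rule, then $T$ attacks every attacker.

Suppose $p$ wins. Then no admissible set fires a negative rule. The set that omits only the negative ground rules with true bodies is admissible, and it contains every admissible set. It derives $c(\bar e)$, so $f_H(x)=1$.

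Suppose no positive rule wins. If $N(x)=\emptyset$, no positive rule applies and $f_H(x)=0$. Otherwise the facts together with all negative ground rules form an admissible set. Any maximal admissible extension of it derives $\neg c(\bar e)$, and so does not derive $c(\bar e)$. □

**Definition 5.** *(Specificity and cases)*
A program is *ordered by specificity* on a domain $\mathcal K$ if the following holds whenever a negative rule $q$ is below a positive rule $p$: every instance of $\mathcal K$ to which $p$ applies is one to which $q$ applies.

A *case* of a program is a set $\{p\}\cup N(x)$, where $x\in\mathcal K$ and $p$ wins at $x$. A case $\{p\}\cup S$ *decides* an instance $y$ if $p$ applies to $y$ and $N(y)=S$. We write $\sigma$ for the number of cases. □

By Proposition 4, an instance of $\mathcal K$ is positive iff some case decides it.

If the program is ordered by specificity and $p$ wins at $x$, then $N(x)$ is exactly the set of negative rules below $p$. Each positive rule therefore has at most one case, and a program with $s$ rules has

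$$\sigma\le s. \tag{1}$$

The hierarchy bias of [8] requires the body of an exception to imply the body of the rule it overrides. Every forest of such rules is ordered by specificity, whether or not its priority links are closed under transitivity.

## 3 Description of the Algorithm

Fix a domain $\mathcal K$ and an unknown program $H$, and write $f=f_H$. A *membership query* returns $f(x)$ for an instance $x\in\mathcal K$.

The learner keeps a list $\mathcal P$ of positive instances and a list $\mathcal Z$ of negative ones, both initially empty. A stored instance becomes a rule when we read its elements as variables, its facts as the body and its distinguished tuple as the head. The rule of $y$ applies to $x$ iff $y\le x$.

The current hypothesis has a positive rule for each $b\in\mathcal P$ and a negative rule for each $z\in\mathcal Z$. Its only priorities are

$$z<b \quad\text{iff}\quad f(b\times z)=0. \tag{2}$$

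We first follow the algorithm on a small example.

*Example 1.* Let the background say that superpenguins are penguins and that penguins are birds. Let the target have the rules

$$flies(X)\leftarrow bird(X),\qquad \neg flies(X)\leftarrow penguin(X),\qquad flies(X)\leftarrow superpenguin(X)$$

in increasing priority.

The positive examples $\{bird,small\}$ and $\{bird,tall\}$ lead to the stored product $b=\{bird\}$. The negative examples $\{penguin,bird,tall\}$ and $\{penguin,bird,small\}$ lead to $z=\{penguin,bird\}$. Since $b\times z=\{bird\}$ is positive, $b$ does not override $z$.

Now the positive example $x=\{superpenguin,penguin,bird\}$ arrives. Its product with $b$ is positive, so a classical learner would accept this generalization. Our learner notes that $x\times z$ is negative whereas $(x\times b)\times z$ is positive, and it rejects the generalization. It stores $x$, which overrides $z$ by (2). The hypothesis is now correct. □

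In general the algorithm preserves one of two properties. For a set $Z_0$ of instances and an instance $b$, let

$$U^+(Z_0)=\{y\in\mathcal K : f(y)=1 \text{ and } f(y\times z)=0 \text{ for all } z\in Z_0\},$$

$$U^-(b)=\{y\in\mathcal K : f(y)=0 \text{ and } f(y\times b)=1\}.$$

Both can be tested by membership queries. For $x\in U$, the procedure $Shrink(x,U)$ performs single deletions for as long as some deletion leaves the instance in $U$.

```
Algorithm Update(x)
begin
  if f(x) = 1 then
     Z0 := { z in Z : f(x × z) = 0 };
     Generalize(x, U+(Z0), P)
  else
     for each b in P with f(x × b) = 1 do
        Generalize(x, U-(b), Z);
  compute the priorities by (2)
end

Procedure Generalize(x, U, L)
begin
  x := Shrink(x, U);  Used := {};
  while some y in L - Used has x × y in U do
     x := Shrink(x × y, U);
     add y to Used;
  if none of the maps h_y (y in Used) is an isomorphism
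     then append x to L
end
```

Here $h_y$ is an explicit homomorphism from the current $x$ to $y$. When $y$ is first used, $h_y$ is the projection of $x\times y$ onto $y$, and the older maps are composed with the projection onto $x$. All maps are restricted when a deletion occurs. The final test only checks whether a *given* map is an isomorphism. The algorithm never searches for a homomorphism, and it never evaluates its own hypothesis.

Every query is obtained from examples by products and deletions, so every query lies in $\mathcal K$. The learner needs to know only whether facts may be deleted. Nothing is ever removed from the lists, and there is no backtracking.

The two signs are treated differently. A positive example is generalized against all its negative witnesses at once. A negative example is generalized against one positive witness at a time. The bounds below rely on this difference.

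## 4 Properties of the Algorithm

Let $H$ have $s$ rules, each with at most $v$ variables. Put $w=v$ if $H$ is ordered by specificity, and $w=sv$ otherwise.

If a case applies to $x$, then it applies to a sub-instance of $x$ with at most $w$ elements. In general we keep one match of each of its rules. Under specificity a match of its positive rule suffices, since the other rules then apply as well.

We begin with the reason why the test used in Example 1 is safe.

**Proposition 6.** *If $y\le x$ and $N(y)=N(x)$, then $f(y\times z)\le f(x\times z)$ for every $z$.*

*Proof.* We have $y\times z\le x\times z$, and

$$N(y\times z)=N(y)\cap N(z)=N(x)\cap N(z)=N(x\times z).$$

So a rule that wins at $y\times z$ also wins at $x\times z$. □

**Definition 7.** Let $x\in U\subseteq\mathcal K$. A set $G$ of rules of $H$ is an *anchor* of $x$ in $U$ if $G$ applies to $x$, and every $y\in\mathcal K$ with $y\le x$ to which $G$ applies belongs to $U$. □

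**Proposition 8.**
*(i) Every $x\in U^+(Z_0)$ has an anchor that is a case.*
*(ii) Every $x\in U^-(b)$ has an anchor $A\cup A'\cup\{q\}$, where $A$ and $A'$ are cases and $q$ is a negative rule.*

*Proof.* (i) Let $A$ be a case that decides $x$, and suppose that $A$ applies to $y\le x$. Since $A$ contains $N(x)$, we have $N(x)\subseteq N(y)$. Since $y\le x$, we have $N(y)\subseteq N(x)$. Thus $A$ decides $y$ and $f(y)=1$. By Proposition 6, $f(y\times z)\le f(x\times z)=0$ for every $z\in Z_0$.

(ii) Let $A$ decide $x\times b$. Then $A$ applies to both $x$ and $b$. Among the cases that apply to $x$, choose $A'=\{p'\}\cup S'$ with $S'$ maximal under inclusion. As $x$ is negative, $A'$ does not decide it, so there is a rule $q\in N(x)\setminus S'$.

Suppose that $A\cup A'\cup\{q\}$ applies to $y\le x$. Then $A$ applies to $y\times b\le x\times b$. As in (i), $A$ decides $y\times b$, so $f(y\times b)=1$.

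If $y$ were positive, some case would decide it. That case would apply to $x$, and its negative part $N(y)$ would contain $S'\cup\{q\}$. This contradicts the choice of $S'$. Hence $f(y)=0$. □

There are at most $\sigma$ anchors of the first kind and $\sigma^2s$ of the second. These two families do not depend on $Z_0$ or on $b$, so they remain the same while the learner's tests change. From now on, anchors are taken from these families.

**Proposition 9.** *Each call of Generalize made by Update terminates after at most $|L|$ iterations. Let $x^*$ be its final instance and $G$ an anchor of $x^*$ in $U$. Then:*

*(i) $x^*\in U$, and $x^*\le x$ for the input $x$;*
*(ii) $G$ applies to no proper sub-instance of $x^*$;*
*(iii) every $y$ that was in $L$ at the start of the call, and to which $G$ applies, belongs to $Used$.*

*Every instance returned by Shrink has at most $w$ elements in a positive call and at most $3w$ elements in a negative call. In a free domain it has no more facts than $H$ has body atoms.*

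*Proof.* Each iteration adds a new member of $L$ to $Used$, which bounds their number. Update passes an input that lies in $U$. Every later step stays in $U$ and moves down in the order $\le$. This gives (i).

Consider any output $x'$ of Shrink and an anchor $G'$ of it. If $G'$ applied to a proper sub-instance of $x'$, it would apply to the result of some single deletion. That result would be in $U$ by the definition of an anchor, and Shrink would not have stopped. This proves (ii).

It also proves the size bounds. A case applies to a sub-instance with at most $w$ elements, so an anchor of the second kind applies to one with at most $3w$ elements. In a free domain we need keep only the facts used by one match of each rule.

For (iii), suppose that $G$ applies to $y$. Then it applies to $x^*\times y\le x^*$, so $x^*\times y\in U$. Since the loop has ended, $y\in Used$. □

Let $\lambda(n)=n$ for a free domain, and $\lambda(n)=n(mn^a+1)$ otherwise.

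**Proposition 10.** *After any sequence of calls of Update,*

$$|\mathcal P|\le\sigma\,\lambda(w) \qquad\text{and}\qquad |\mathcal Z|\le\sigma^2s\,\lambda(3w).$$

*Proof.* Label each stored instance with an anchor it had when it was appended. Consider two members $y$ and $x^*$ of the same list with the same label $G$, where $y$ was appended first.

By Proposition 9(iii), the call that produced $x^*$ constructed a homomorphism $h_y:x^*\to y$. It is not an isomorphism, since $x^*$ was appended. The set $G$ applies to the sub-instance of $y$ induced on the image of $h_y$. By Proposition 9(ii) for $y$, this sub-instance is all of $y$. Hence $h_y$ is onto and $|x^*|\ge|y|$.

Suppose first that the domain is free. Applying the same argument to the image of the facts shows that $h_y$ is also onto on facts. If $|x^*|=|y|$, it would then be an isomorphism. So $|x^*|>|y|$.

Now consider a general domain. If $|x^*|=|y|$, then $h_y$ is a bijective homomorphism that is not an isomorphism, so $x^*$ has fewer facts than $y$. An instance with at most $n$ elements has at most $mn^a$ facts.

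In both situations, at most $\lambda(n)$ members with at most $n$ elements can share a label. We multiply by the number of labels and use the size bounds of Proposition 9. □

It remains to show that the lists cannot stop growing while the hypothesis makes mistakes.

**Proposition 11.** *If the hypothesis misclassifies $x$, then Update$(x)$ appends an instance.*

*Proof.* Note that if $y\le x$, then $x\times y$ and $y$ map homomorphically to each other, so $f(x\times y)=f(y)$. Assume that nothing is appended.

Suppose $f(x)=1$. The final instance of Generalize is then isomorphic to some $b\in\mathcal P$. Hence $b\le x$ and $b\in U^+(Z_0)$. Let $z\in\mathcal Z$ apply to $x$. Then $f(x\times z)=f(z)=0$, so $z\in Z_0$. It follows that $f(b\times z)=0$, that is, $z<b$. Thus $b$ wins at $x$ in the hypothesis, and $x$ was classified correctly.

Suppose $f(x)=0$ and that some $b\in\mathcal P$ wins at $x$ in the hypothesis. Since $b\le x$, we have $f(x\times b)=f(b)=1$, so Generalize is called with $U^-(b)$. Its final instance is isomorphic to some $z\in\mathcal Z$. Hence $z\le x$ and $f(b\times z)=1$. The rule $z$ therefore applies to $x$ and is not below $b$. This contradicts the assumption that $b$ wins. □

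We can now state the main result.

**Theorem 12.** *Let $H$ be any prioritized program, let $\mathcal K$ be a domain, and put*

$$M=\sigma\,\lambda(w)+\sigma^2s\,\lambda(3w).$$

*On any sequence of examples from $\mathcal K$, the algorithm Update, using membership queries, has the following properties.*

*(i) Its hypothesis has at most $M$ rules, each with at most $3w$ variables, and changes at most $M$ times.*
*(ii) It misclassifies at most $M$ examples.*
*(iii) It processes each example in time polynomial in $M$ and in the sizes of $H$, of the vocabulary and of the example.*

*If $H$ is ordered by specificity, then $M\le 4s^3v$ in a free domain, and $M=O(s^3m(3v)^{a+1})$ in any domain.*

*Proof.* The hypothesis changes only when a list grows. So (i) follows from Propositions 9 and 10, and (ii) then follows from Proposition 11.

For (iii), Update makes at most $M+1$ calls of Generalize. Each call tests $O(M^2)$ products and runs Shrink at most $M+1$ times. Shrink makes quadratically many tests in the size of its input, and each test uses at most $M+1$ queries. Every query is a sub-instance of a product of at most three factors, each of which is the example or an output of Shrink. The outputs of Shrink have polynomial size by Proposition 9. Recomputing (2) takes at most $M^2$ further queries.

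The last statement follows from (1) and $w=v$. □

An *equivalence query* [1] presents a hypothesis and receives either a confirmation or an instance that the hypothesis misclassifies.

**Corollary 13.** *Suppose that the domain is free or that the arity $a$ is fixed. With membership queries, programs ordered by specificity are:*

*(i) exactly learnable in polynomial time with at most $M+1$ equivalence queries;*
*(ii) PAC learnable in polynomial time under every distribution, given a bound on the size of the target;*
*(iii) identified in the limit, with at most $M$ changes of hypothesis, from any stream in which every instance occurs infinitely often up to isomorphism.*

*Proof.* For (i), pass each counterexample to Update.

For (ii), run through the sample repeatedly until a whole pass changes nothing. This takes at most $M+1$ passes, and by Proposition 11 the result is consistent with the sample. Its description length is polynomial and independent of the sample size, so Occam's razor [4] applies.

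For (iii), an instance misclassified by the last hypothesis would occur again and cause another change. □

Evaluating a first-order rule is NP-hard in general, for the target as well as for the hypothesis. None of these three learners has to do it.

We next treat background theories and the three-valued reading of programs proposed in [8].

**Corollary 14.** *Let $B$ be a known function-free definite program, and let arities and the number of variables per clause of $B$ be bounded. Then Corollary 13 holds on $\mathcal K_B$, even if examples are given by sets of facts that are not closed under $B$.*

*Suppose also that priorities follow specificity for both signs, and that membership and equivalence queries are available for both $c$ and $\neg c$. Then one can learn in polynomial time a single program under which $c$ is true, false and undefined on exactly the same instances as under the target.*

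*Proof.* The closure of an example under $B$ is computable in polynomial time. This gives the first statement.

For the second, learn a program $H^+$ for $c$, with lists $\mathcal P,\mathcal Z$. Exchanging the signs, learn a program $H^-$ for $\neg c$, with lists $\mathcal P',\mathcal Z'$. Take their disjoint union. Add a positive rule $p_0$ and a negative rule $q_0$ that always apply, with $q_0<b$ for all $b\in\mathcal P$ and $p_0<b'$ for all $b'\in\mathcal P'$.

For $b\in\mathcal P$ and $b'\in\mathcal P'$, let $j$ be their least upper bound in $\mathcal K_B$. It is obtained from their disjoint union by identifying the distinguished tuples and closing under $B$. Query $j$. Put $b'<b$ if the target concludes $c$ there, and $b<b'$ if it concludes $\neg c$. At most one of these holds.

A positive rule that wins in the combined program is above $q_0$. So it belongs to $\mathcal P$ and wins in $H^+$.

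Conversely, let $b$ win at $x$ in $H^+$, and let $b'\in\mathcal P'$ apply to $x$. Then $b\le j\le x$, so $b$ also wins at $j$ in $H^+$. Since $H^+$ is correct, the target concludes $c$ at $j$, and hence $b'<b$. Thus $b$ wins at $x$ in the combined program. The argument for $\neg c$ is symmetric. □

Function symbols can be handled by flattening [19].

**Corollary 15.** *Suppose there are no background rules. Then Corollary 13 also holds for rules with function symbols, of any arity, with $M\le4s^3v$. Here $v$ bounds the number of distinct subterms in a rule, terms are stored with shared subterms, and queries may use new constants.*

*Proof.* For each function symbol $F$ of the vocabulary, constants included, introduce a predicate $F^\circ(e_1,\ldots,e_r,e)$ saying that $e=F(e_1,\ldots,e_r)$. Let $\mathcal T$ be the class of instances in which every $F^\circ$ is the graph of a partial function, every element is the value of at most one such fact, and the argument relation is acyclic. Products and both kinds of deletion preserve these conditions, so $\mathcal T$ is a free domain.

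An example is represented in $\mathcal T$ by its subterms. Conversely, in a member of $\mathcal T$, name each element that is not a value by a new constant. Distinct elements then denote distinct ground terms. A rule matches the resulting ground atoms iff its flattening applies. Queries can therefore be translated, and Theorem 12 applies to the flattened target.

By Proposition 9(ii), each element of a stored instance lies in a match of a flattened target rule. It is thus a subterm of the head or of an ordinary fact. So each stored instance is the flattening of a rule with function symbols, and the hypothesis can be translated back. □

## 5 Further Discussion

Theorem 12 tolerates some departure from specificity. Call a priority $q<p$ of a positive rule over a negative rule *arbitrary* if it violates the condition of Definition 5. A case is determined by its positive rule and by the negative rules in it that are overridden through arbitrary priorities.

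If every positive rule has at most $r$ arbitrary priorities, then $\sigma\le 2^rs$, so logarithmically many per rule are allowed. If instead a winning rule never uses more than $r$ of them on one instance, then $\sigma\le s(s+1)^r$.

Some restriction of this kind appears to be necessary, and so does the choice of semantics. Under the *local reading* of a program, $c$ holds if some positive rule applies and no negative rule above it applies. For a forest of depth two, this is what one obtains by giving each rule its own abnormality predicate, as in [20, 21]. It is also the informal test at the end of section 2 of [8]. It differs from Definition 3 when unrelated rules conflict, since the admissibility semantics then leaves the conclusion undefined.

**Proposition 16.** *Every DNF formula is equivalent to each of the following, with a polynomial increase in size:*

*(i) a propositional prioritized program whose priority relation is a strict partial order;*
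*(ii) a forest of depth two whose exceptions specialise their parents, under the local reading.*

*Proof.* Let the $i$-th term have unnegated atoms $P_i$ and negated atoms $N_i$. In both constructions take the rules $p_i: c\leftarrow P_i$.

For (i), add a rule $q_y:\neg c\leftarrow y$ for each atom $y$, and put $q_y<p_i$ iff $y\notin N_i$. Then $p_i$ wins exactly when the $i$-th term is true.

For (ii), give $p_i$ an exception $\neg c\leftarrow P_i,y$ for each $y\in N_i$. Then $p_i$ applies with none of its exceptions exactly when the $i$-th term is true. □

If secure signature schemes exist, then DNF formulae are predictable in polynomial time with membership queries only if they are predictable without them [3]. They are not predictable without them if local pseudorandom generators of every polynomial stretch exist [7]. Under these two assumptions, neither class in Proposition 16 has a polynomial-time learner with membership and equivalence queries whose hypotheses can be evaluated in polynomial time.

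In particular, the same forests are efficiently learnable under the admissibility semantics and, on these assumptions, not under the local reading. Under the second assumption membership queries cannot be dropped from Corollary 13(ii) either. Programs without negative rules already express monotone DNF, which is as hard as general DNF to learn from random examples [12].

A natural alternative to our method is to learn the concept level by level. In the canonical expansion into nested monotone concepts (see [5, 22]), level $j$ contains the instances below which there is an increasing chain, starting from the empty instance, whose label changes at least $j$ times. This expansion can be much larger than the program.

*Example 2.* For $1\le j\le d$ let $q_j$ be the rule $\neg c\leftarrow y_1,\ldots,y_j$. For $0\le j\le d$ take the two rules

$$c\leftarrow y_1,\ldots,y_j,u_j \qquad\qquad c\leftarrow y_1,\ldots,y_j,u'_j$$

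and place both above $q_1,\ldots,q_j$. This program has $3d+2$ rules and is ordered by specificity.

If the longest true prefix of the $y_i$ has length $j$, then $c$ holds iff $u_j$ or $u'_j$ does. Along an increasing chain, the label can return from 1 to 0 only when $j$ increases. So $2d+1$ changes require all the $y_i$, and one of $u_j,u'_j$ for every $j$. Adding such atoms alternately achieves $2d+1$ changes. Level $2d+1$ therefore has $2^{d+1}$ minimal instances, and needs that many classical rules. □

## 6 Conclusions and Further work

We have shown that, with membership queries, exceptions ordered by specificity can be learned in polynomial time however deeply they are nested and however widely they branch. The learner uses only the classical operations of least general generalization and deletion, and it settles each priority with one query. For non-recursive programs, this replaces convergence in the limit for a single hierarchy by a polynomial mistake bound for arbitrary collections of hierarchies.

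Several questions remain. Our hypothesis has the same consequences as the target, but it need not be ordered by specificity or display the target's hierarchy. We do not know whether that can be achieved in polynomial time. We also obtain no polynomial bound for arbitrary total orders on the rules, since these may have exponentially many cases. Finally, our proof needs a domain closed under products and rule bodies that do not mention the target. It therefore does not cover recursive default rules or a background theory that is itself non-monotonic.
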